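# Metropolis–Hastings approximations that inherit the geometric ergodicity of multivariate diffusions

Claude

*Autonomous unpublished manuscript*

We construct a Gaussian approximation scheme for the Langevin diffusion on $\mathbb R^k$, called the secant linearization. For every potential whose Hessian is bounded below, and for every time-step, the resulting Metropolis–Hastings algorithm is geometrically ergodic if and only if the diffusion is. No upper bound on the potential or its derivatives is needed. For small time-steps $h$ the spectral gap is at least an absolute constant times $h$ times that of the diffusion. The variance of the scheme is defined implicitly, and we show that in dimension $k\ge2$ this cannot be avoided by reversible, translation-equivariant Markov samplers. Among such samplers, order $\log\log|x|$ evaluations per step from $x$ are necessary and sufficient to obtain geometric ergodicity for all smooth, strongly convex potentials with polynomially bounded Hessian.

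*Keywords:* geometric ergodicity; Langevin diffusions; local linearization; Metropolis–Hastings algorithm; query complexity; spectral gap

## 1. Introduction

The subject of this paper is whether geometric ergodicity of a diffusion can be passed on to a Metropolis–Hastings algorithm built from a discretization of it. The diffusion is the solution of

$$\mathrm dX(t)=-\nabla H(X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t) \tag{1}$$

on $\mathbb R^k$, with invariant density $\pi\propto e^{-H}$.

Roberts and Tweedie (1996) found that the Euler proposal loses geometric ergodicity when $\pi$ has light tails; see also Bou-Rabee and Hairer (2013). Stramer and Tweedie (1999) and Hansen (2003) turned to the local linearization, in the hope that a better discretization would carry the property first to the approximation and then to the algorithm. Hansen proved the first step for a class of potentials. He also observed that the second step fails already for $H(x)=x^6$, and he concluded that the approach was unpromising.

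We show that the hope can be realized for all potentials with Hessian bounded below. This is the usual one-sided Lipschitz condition, and by Hansen (2003, Theorem 4.1) it describes exactly the potentials for which the local linearization has bounded variance. The idea is to measure curvature by second differences, taken at the distance where they reach 1, instead of by the Hessian at a point. If $\nabla^2H\ge-LI$ and $\lambda$ is the spectral gap of (1), Theorem 4.4 gives Metropolis–Hastings kernels $P_h$ with Gaussian proposals such that

$$\frac{c\,h\lambda}{1+k^6h(\lambda+L)}\le \operatorname{Gap}(P_h)\le Ck\,h\lambda\qquad\text{for all }h>0 ,$$

where $c$ and $C$ are absolute constants.

We then determine the cost of such inheritance. Theorem 5.5 shows that, for $k\ge2$, every reversible, translation-equivariant sampler that uses a bounded number of evaluations of $H$ and its derivatives per step fails to be geometrically ergodic for some smooth, strongly convex potential with polynomially bounded Hessian. On this class such samplers need order $\log\log|x|$ evaluations, and Theorem 5.3 shows that a randomized form of our scheme attains that order.

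The earlier results known to us for random walk and Langevin proposals bound the curvature from above or restrict the shape of the contours. This is the case in Jarner and Hansen (2000), Atchadé (2006), Durmus and Moulines (2022) and Andrieu *et al.* (2024). Power (2026) allows the Hessian to grow with the gradient. Dobson *et al.* (2026) treat an implicit midpoint proposal for convex potentials, with a radial leading term in the light-tailed case. The preprint arXiv:2612.42881 transfers Poincaré inequalities to Metropolis chains when, for instance, the Hessian is bounded on both sides. The proximal sampler (Lee *et al.* 2021; Chen *et al.* 2022) inherits the gap for every potential, but each step requires a draw from a density that is as stiff as $\pi$.

Our construction is closest to John's walk (Gustafson and Narayanan 2018), which samples the uniform distribution on a convex body with gap of order at least $k^{-7}$. From it we take the idea of fitting an ellipsoid to a symmetrization about the current point. Dikin walks (Laddha *et al.* 2020; Kook and Vempala 2024) can have better dependence on $k$, but they require a self-concordant barrier. Other borrowed ideas are credited where they are used.

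## 2. Langevin diffusions and the secant linearization

We assume throughout that $H$ is twice continuously differentiable and that, for some $L\ge0$,

$$\int e^{-H(x)}\,\mathrm dx<\infty,\qquad \nabla^2H\ge-LI. \tag{2}$$

The diffusion is then non-explosive and reversible. Its spectral gap is

$$\lambda=\inf_{f\in C_c^\infty,\ f\neq0}\frac{\int|\nabla f|^2\,\mathrm d\pi}{\operatorname{Var}_\pi f},$$

and it is geometrically ergodic if and only if $\lambda>0$. The Appendix contains the definitions and the standard results that we use.

The letters $c$ and $C$ denote positive absolute constants, and $Z$ is a standard normal vector. We write $|v|_A=(v^{\mathrm T}Av)^{1/2}$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Call $V:\mathbb R^k\to\mathbb R$ *admissible* if it is convex and continuously differentiable and $e^{-V}$ is integrable. Such a function tends to infinity at infinity.

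**Definition 2.1.** *For admissible $V$ put*

$$D^V_x(v)=V(x+v)+V(x-v)-2V(x).$$

*The secant norm $N^V_x$ is the norm with unit ball $\{v: D^V_x(v)\le1\}$.*

By convexity, $D^V_x(v)\le N^V_x(v)$ when $N^V_x(v)\le1$. Moreover, $N^V_x(v)\ge1$ if and only if $D^V_x(v)\ge1$. Adding a convex function to $V$ can only increase the norm.

A Gaussian proposal requires a Euclidean norm. For any norm $N$ and any invertible matrix $S$, put

$$\Psi(S)=\tfrac12\mathbb E\,N(SZ)^2,\qquad F(S)=\Psi(S)-\log|\det S| .$$

Both functions depend only on $SS^{\mathrm T}$, and $\Psi$ is increasing in $SS^{\mathrm T}$ by Jensen's inequality. On the positive definite matrices, $F$ is strictly convex and tends to infinity at the boundary and at infinity. It therefore has a unique minimizer $S_*$ there, and we put $G(N)=S_*^{-2}$. Up to scale this is the $\ell$-ellipsoid of Figiel and Tomczak-Jaegermann (1979). For invertible $B$,

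$$G(N\circ B)=B^{\mathrm T}G(N)B. \tag{3}$$

The function $U(x)=H(x)+L|x|^2$ is admissible. We write $D_x=D_x^U$, $N_x=N^U_x$ and $G(x)=G(N_x)$. If $U$ is quadratic, then $G(x)=\nabla^2U$.

**Definition 2.2.** *Let $h>0$ and $\gamma\ge\gamma_0k^5$, where $\gamma_0$ is a large absolute constant fixed in Lemma 4.1. The secant linearization with time-step $h$ has transition probabilities $\mathcal N(\xi(x),\Sigma(x))$, where*

$$\Sigma(x)^{-1}=A(x)=\frac1{2h}I+\gamma G(x),\qquad 
\xi(x)=x-\frac{\Sigma(x)\nabla H(x)}{\max\{2,\sqrt k\,|\nabla H(x)|_{\Sigma(x)}\}}. \tag{4}$$

*The Metropolis–Hastings kernel with this proposal and target $\pi$ is denoted by $P_h$.*

The map $G$ is continuous, by Lemmas 3.1 and 3.2 below. Hence, locally uniformly as $h\to0$,

$$\xi(x)=x-h\nabla H(x)+O(h^2),\qquad \Sigma(x)=2hI+O(h^2),$$

so the scheme is a consistent discretization of (1). Note also that $|\xi(x)-x|_{A(x)}^2\le1/k$.

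## 3. Geometry of secant norms

We need three facts: the secant norm varies slowly, so does its ellipsoid, and $e^{-V}$ satisfies an isoperimetric inequality in this norm.

**Lemma 3.1.** *If $V$ is admissible and $r=N^V_x(y-x)\le1/10$, then*

$$e^{-3r}N^V_x\le N^V_y\le e^{3r}N^V_x.$$

**Proof.** Put $u(v)=V(x+v)-V(x)-\langle\nabla V(x),v\rangle\ge0$, so that $D^V_x(v)=u(v)+u(-v)$. Write $y=x+rw$ with $N^V_x(w)\le1$. If $N^V_x(v)\le1$, convexity gives

$$D^V_y((1-r)v)\le u(rw+(1-r)v)+u(rw-(1-r)v)\le 2r+(1-r).$$

Thus $N^V_y\le\frac{1+r}{1-r}N^V_x$, and this holds for any $r<1$. In particular $N^V_y(x-y)\le11r/9$. Interchanging $x$ and $y$ gives the other inequality. □

Differentiation of the Gaussian density shows that $T\mapsto F(S(I+T))$, as a function of the symmetric matrix $T$, has at $T=0$ the gradient

$$M(S)=\tfrac12\mathbb E\big[N(SZ)^2(ZZ^{\mathrm T}-I)\big]-I. \tag{5}$$

**Lemma 3.2.** *Let $N$ be a norm and $G=G(N)$.*

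(a) *We have $\mathbb E\,N(G^{-1/2}Z)^2=k$ and $k^{-1/2}|v|_G\le N(v)\le k^{1/2}|v|_G$.*

(b) *If $\|M(S)\|_F\le\varepsilon\le1/10$, then $\|S^{\mathrm T}GS-I\|\le3\varepsilon$.*

(c) *If $N'$ is a norm with $e^{-r}N\le N'\le e^rN$ and $r\le c/k$, then $(1-Ckr)G\le G(N')\le(1+Ckr)G$.*

**Proof.** (a) By (3) we may take $G=I$. The identity follows by differentiating $F(tI)$ at $t=1$. For a unit vector $e$, Jensen's inequality gives

$$N(e)^2=\mathbb E\,N(\langle Z,e\rangle e)^2\le\mathbb E\,N(Z)^2=k.$$

For $t>0$,

$$\tfrac k2\le F(I+tee^{\mathrm T})\le\tfrac12\mathbb E\big(N(Z)+t|\langle Z,e\rangle|N(e)\big)^2-\log(1+t).$$

Letting $t\downarrow0$ yields $1\le N(e)\,\mathbb E[N(Z)|\langle Z,e\rangle|]\le\sqrt k\,N(e)$.

(b) By (3) we may take $S=I$. Let $S_*=I+T$, where $T$ has eigenvalues $\tau_i>-1$. The convex function $\Psi$ has gradient $I+M(I)$ at $I$ and gradient $(I+T)^{-1}$ at $I+T$. Monotonicity of the gradient gives

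$$\frac{\|T\|_F^2}{1+\|T\|_F}\le\sum_i\frac{\tau_i^2}{1+\tau_i}\le-\langle M(I),T\rangle\le\varepsilon\|T\|_F .$$

Hence $\|T\|_F\le\varepsilon/(1-\varepsilon)$, and the claim follows from $G=(I+T)^{-2}$.

(c) Take $G=I$, so that $M(I)=0$, and let $M'$ be (5) for the norm $N'$. If $T$ is symmetric with $\|T\|_F=1$, then $\langle T,ZZ^{\mathrm T}-I\rangle$ has second moment 2. The Cauchy–Schwarz inequality and (A.2) therefore give

$$\|M'(I)\|_F\le Cr\,(\mathbb E\,N(Z)^4)^{1/2}\le Ckr.$$

Now apply (b) to $N'$. □

**Lemma 3.3.** *Let $V$ be admissible, let $\mu\propto e^{-V}$ and let $0<\delta\le1/10$. Suppose that $S_1,S_2,S_3$ is a Borel partition of $\mathbb R^k$ with $N^V_x(y-x)\ge\delta$ for all $x\in S_1$ and $y\in S_2$. Then*

$$\mu(S_3)\ge\tfrac\delta5\,\mu(S_1)\mu(S_2).$$

**Proof.** By inner regularity we may take $S_1$ and $S_2$ compact. By Theorem A.3 it suffices to prove the inequality on a segment $\tau\mapsto a+\tau e$, for a probability density

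$$f(\tau)\propto\ell(\tau)^{k-1}e^{-V(a+\tau e)}$$

with $\ell\ge0$ affine. Extend $f$ by zero and let $\Pi$ be its distribution function.

Fix an interior point $\tau$ and put $t=1/N^V_{a+\tau e}(e)$. Then $f(\tau+t)f(\tau-t)\le \mathrm e^{-1}f(\tau)^2$. We claim that

$$\min\{\Pi(\tau),1-\Pi(\tau)\}\le3tf(\tau). \tag{6}$$

By symmetry, assume that $f$ is non-increasing to the right of $\tau$. If $f(\tau+t)\le \mathrm e^{-1/2}f(\tau)$, log-concavity gives $1-\Pi(\tau)\le tf(\tau)/(1-\mathrm e^{-1/2})$. Otherwise $f(\tau-t)\le \mathrm e^{-1/2}f(\tau)$. In that case log-concavity bounds $f(\tau-u)$ by $\mathrm e^{1/2}f(\tau)$ for $0\le u\le t$, and by $\mathrm e^{-u/2t}f(\tau)$ for $u\ge t$. Hence $\Pi(\tau)\le(\mathrm e^{1/2}+2\mathrm e^{-1/2})tf(\tau)$. This proves (6).

It follows that $\Theta=\log(\Pi/(1-\Pi))$ satisfies $\Theta'(\tau)\ge N^V_{a+\tau e}(e)/3$. Let $]u,v[$ be a component of $S_3$ in the segment with one endpoint in $S_1$ and the other in $S_2$. Integrating from the endpoint in $S_1$ and using Lemma 3.1, we get $\Theta(v)-\Theta(u)\ge \mathrm e^{-0.3}\delta/3\ge\delta/5$. Therefore

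$$\Pi(v)-\Pi(u)=\big(\mathrm e^{\Theta(v)-\Theta(u)}-1\big)\Pi(u)(1-\Pi(v))\ge\tfrac\delta5\,\Pi(u)(1-\Pi(v)),$$

the resulting inequality being trivial if the last product vanishes. Any point of $S_1$ and any point of $S_2$ are separated by such a component, with its endpoints in the same order. Summing over the components completes the proof. □

## 4. Geometric ergodicity of the Metropolis–Hastings algorithm

The Metropolis–Hastings kernel with target density $\mu$ and proposal density $q$ has Dirichlet form

$$\mathcal E_{\mu,q}(f)=\frac12\iint(f(x)-f(y))^2\min\{\mu(x)q(x,y),\mu(y)q(y,x)\}\,\mathrm dx\,\mathrm dy. \tag{7}$$

This is increasing in $q$ and concave in $\mu$. We first study the centred proposal $q_0(x,\cdot)=\mathcal N(x,A(x)^{-1})$ for targets $\mu\propto e^{-V}$ with

$$V(x)=U(x)+\tfrac\alpha2|x|^2+\text{an affine function},\qquad\alpha=\frac1{2hk\gamma}. \tag{8}$$

Let $p(x,y)=\min\{q_0(x,y),e^{V(x)-V(y)}q_0(y,x)\}$ be the density of the accepted moves. We follow the conductance method of Lovász and Simonovits (1993), and we pair opposite proposals as in Andrieu *et al.* (2024) and Power (2026).

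**Lemma 4.1.** *If $\gamma_0$ is large enough and $|x'-x|_{A(x)}\le1/10$, then*

$$\int\min\{p(x,y),p(x',y)\}\,\mathrm dy\ge1/10.$$

**Proof.** Put

$$B_x=\{y:\ |y-x|^2_{A(x)}\le100k,\ \ \gamma N_x(y-x)^2\le100k\}.$$

Since $A(x)\ge\gamma G(x)$, Lemma 3.2(a) and Markov's inequality give $q_0(x,B_x)\ge0.98$. For $y\in B_x$ we have $N_x(y-x)\le10\gamma_0^{-1/2}k^{-2}$. By Lemmas 3.1 and 3.2(c), we can therefore fix $\gamma_0$ so large that, for all $y\in B_x$,

$$(1-\varepsilon)A(x)\le A(y)\le(1+\varepsilon)A(x),\qquad\varepsilon=\frac1{200k}, \tag{9}$$

and also

$$D^V_x(y-x)=D_x(y-x)+\alpha|y-x|^2\le N_x(y-x)+100/\gamma\le1. \tag{10}$$

From (9),

$$q_0(y,x)\ge(1-\varepsilon)^{k/2}e^{-1/4}q_0(x,y)\ge\tfrac12q_0(x,y)\qquad(y\in B_x).$$

The set $B_x$ is symmetric about $x$. By (10), at least one point in each opposite pair belongs to

$$E_x=\{y\in B_x:V(y)\le V(x)+1/2\}.$$

Hence $q_0(x,E_x)\ge0.49$.

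By Lemma 3.2(a), $x'\in B_x$. So (9) bounds the Kullback–Leibler divergence of $q_0(x',\cdot)$ from $q_0(x,\cdot)$ by $(4k\varepsilon^2+0.01)/2$. Pinsker's inequality gives

$$\int\min\{q_0(x,y),q_0(x',y)\}\,\mathrm dy\ge0.94 .$$

This statement is symmetric in $x$ and $x'$, so we may now assume that $V(x)\le V(x')$. On $E_x\cap B_{x'}$ we then have $p\ge\frac12e^{-1/2}q_0$ from both starting points. The integral in the lemma is thus at least $\frac12e^{-1/2}(0.49-0.06-0.02)>1/10$. □

**Lemma 4.2.** *For every target of the form* (8) *and every bounded $f$,*

$$\operatorname{Var}_\mu f\le Ck\gamma\,\mathcal E_{\mu,q_0}(f).$$

**Proof.** Let $P$ be the kernel and $S$ a Borel set. Put

$$S_1=\{x\in S:P(x,S^c)<1/20\},\qquad S_2=\{x\in S^c:P(x,S)<1/20\},$$

and let $S_3$ be the remainder. By Lemma 4.1, $|y-x|_{A(x)}>1/10$ for $x\in S_1$ and $y\in S_2$. The norm $N_x^V$ dominates both $N_x$ and $\sqrt\alpha\,|\cdot|$, so Lemma 3.2(a) gives

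$$|v|_{A(x)}^2\le k\gamma\big(\alpha|v|^2+N_x(v)^2\big)\le2k\gamma\,N^V_x(v)^2 .$$

Lemma 3.3 therefore applies with $\delta=(200k\gamma)^{-1/2}$.

If $\mu(S_1)\ge\mu(S)/2$ and $\mu(S_2)\ge\mu(S^c)/2$, it gives $\mu(S_3)\ge\delta\mu(S)\mu(S^c)/20$. In the remaining cases this bound is immediate. By reversibility,

$$\int_SP(x,S^c)\,\mu(\mathrm dx)\ge\mu(S_3)/40,$$

and Theorem A.2 finishes the proof. □

The next lemma allows for the drift in (4), and later for numerical error in $G$.

**Lemma 4.3.** *Let $0<\tilde A\le A\le(1+1/k)\tilde A$ and $|b|^2_{\tilde A}\le1/k$. Then the density of $\mathcal N(b,\tilde A^{-1})$ is everywhere at least $e^{-2}$ times that of $\mathcal N(0,((1+1/k)A)^{-1})$.*

**Proof.** We have $|v-b|^2_{\tilde A}\le(1+1/k)|v|_A^2+2$. The ratio of the normalizing factors is at least $(1+1/k)^{-k}\ge e^{-1}$. □

We can now prove the main result.

**Theorem 4.4.** *Let $H$ satisfy* (2). *For all $h>0$ and $\gamma\ge\gamma_0k^5$,*

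$$\frac{c\,h\lambda}{1+k\gamma h(\lambda+L)}\le\operatorname{Gap}(P_h)\le Ck\,h\lambda . \tag{11}$$

*The kernel $P_h$ is geometrically ergodic if and only if the Langevin diffusion is. Moreover, for fixed $\gamma$,*

$$c\lambda\le\liminf_{h\to0}\frac{\operatorname{Gap}(P_h)}h\le\limsup_{h\to0}\frac{\operatorname{Gap}(P_h)}h\le\lambda . \tag{12}$$

**Proof.** For $t>0$, let $X\sim\pi$ and $Y=X+\sqrt t\,Z$, with $Z$ independent of $X$. The conditional density of $X$ given $Y=y$ is

$$\pi_y(x)\propto\exp\big(-H(x)-|x-y|^2/2t\big).$$

This is the decomposition behind the proximal sampler. Its use for transferring spectral gaps follows Chen and Eldan (2022).

*The lower bound.* We may assume that $\lambda>0$. Take $1/t=2L+\alpha$, so that every $\pi_y$ has the form (8). We apply in turn Theorem A.4, Lemma 4.2 and the concavity of (7):

$$\operatorname{Var}_\pi f\le\Big(1+\frac1{\lambda t}\Big)\mathbb E\operatorname{Var}_{\pi_Y}f
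\le Ck\gamma\Big(1+\frac{2L+\alpha}\lambda\Big)\mathbb E\,\mathcal E_{\pi_Y,q_0}(f)
\le C\,\frac{1+k\gamma h(\lambda+L)}{h\lambda}\,\mathcal E_{\pi,q_0}(f).$$

By Lemma 4.3, the proposal (4) dominates $e^{-2}$ times the centred proposal with parameters $h/(1+1/k)$ and $(1+1/k)\gamma$. The lower bound now follows from (7).

*The upper bound.* Since $\nabla^2U\ge LI$, we have $N_x\ge\sqrt L\,|\cdot|$, and hence $G(x)\ge(L/k)I$. Thus $\Sigma(x)\le\sigma^2I$ with $\sigma^2=\min\{2h,k/(\gamma L)\}$. This time take $t=k\sigma^2$, so that $tL\le1/2$. The length of a jump is stochastically at most $\sigma(1+|Z|)$, and therefore

$$\Delta:=\sup_x\int|x'-x|^2e^{|x'-x|^2/8t}\,P_h(x,\mathrm dx')\le Ct.$$

Let $f\in C_c^\infty$, and put $g(y)=\pi_y(f)$ and $\mathcal I=\int|\nabla f|^2\mathrm d\pi$. The potential of $\pi_y$ has Hessian at least $I/(2t)$, and $\nabla g(y)=\operatorname{Cov}_{\pi_y}(f,X)/t$. So (A.3) gives

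$$\mathbb E(f(X)-g(Y))^2\le2t\,\mathcal I,\qquad\mathbb E|\nabla g(Y)|^2\le4\,\mathcal I .$$

Let $X'\sim P_h(X,\cdot)$, independently of $Z$, and put $Y'=X'+\sqrt t\,Z$. The density $\varphi$ of $\sqrt t\,Z$ satisfies, for $0\le s\le1$,

$$\varphi(y-(1-s)x-sx')\le e^{|x-x'|^2/8t}\big[(1-s)\varphi(y-x)+s\varphi(y-x')\big].$$

The pair $(X,X')$ is exchangeable, so this yields

$$\mathbb E(g(Y)-g(Y'))^2\le\int_0^1\mathbb E\big[|X-X'|^2|\nabla g((1-s)Y+sY')|^2\big]\mathrm ds\le\Delta\,\mathbb E|\nabla g(Y)|^2 .$$

Passing from $f(X)$ to $f(X')$ through $g(Y)$ and $g(Y')$, we obtain

$$\tfrac12\mathbb E(f(X)-f(X'))^2\le6(t+\Delta)\,\mathcal I\le Ckh\,\mathcal I.$$

This proves (11).

*The remaining claims.* The accepted moves have a continuous, positive density, so the equivalence follows from (11) and Theorem A.1. As $h\to0$, the proposed increment divided by $\sqrt{2h}$ tends to $Z$, and it is bounded by $1+|Z|$. Dominated convergence gives

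$$\limsup_{h\to0}\,(2h)^{-1}\mathbb E(f(X)-f(X'))^2\le\mathcal I,$$

and (12) follows. □

### 4.1. Some classes of potentials

For convex potentials the time-step can be removed altogether.

**Corollary 4.5.** *Let $H$ satisfy* (2) *with $L=0$, and take $\gamma=\gamma_0k^5$ and $1/h=0$ in* (4). *The resulting algorithm is affine invariant and geometrically ergodic, and its spectral gap is at least $ck^{-6}$.*

**Proof.** Lemmas 4.1 and 4.2 hold with $\alpha=0$ and $V=H$. Apply Lemma 4.3 and Theorem A.1. Invariance follows from (3). □

**Example 4.6.** The potentials in the class $\mathcal P_d^+$ of Hansen (2003) have Hessians bounded below and geometrically ergodic diffusions. Hence $P_h$ is geometrically ergodic for all of them, at every time-step. This includes $H(x)=x^6$, for which the Metropolis-adjusted local linearization fails.

**Example 4.7.** Suppose that (2) holds and that $\langle\nabla H(x),x\rangle\ge a|x|^2-b$ for some $a>0$. The diffusion is then geometrically ergodic (Hansen 2003, Section 4), and so is $P_h$. The potential may have many wells, arbitrarily fast growth and arbitrarily sharp contours.

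## 5. Implicit versus explicit samplers

The matrix $G(x)$ solves an equation. We now ask how much work this requires, and whether an explicit scheme could do as well.

Let $\mathcal C$ be the class of $C^\infty$ potentials such that $\nabla^2H\ge I$ and $\|\nabla^2H\|$ has at most polynomial growth. By (A.3), $\lambda\ge1$ throughout $\mathcal C$.

**Definition 5.1.** *A sampler is a measurable rule of the following kind. Using a fresh random seed, it successively chooses vectors $v_1,v_2,\ldots$, and after each choice it is told the values of $H$ and all its derivatives at $x+v_i$. It then outputs a vector $v$, and the chain moves from $x$ to $x+v$. The rule is not told $x$.*

*We write $P_H$ for the kernel and $\operatorname{cost}_H(x)$ for the expected number of evaluations. The sampler is exact if, for every $H\in\mathcal C$, it stops almost surely and $P_H$ is $\pi$-reversible. It is explicit if $\operatorname{cost}_H$ is bounded for each $H\in\mathcal C$.*

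Withholding $x$ expresses translation equivariance, a property of (1) itself. The random walk, Euler, truncated Euler and local linearization proposals all give explicit exact samplers. So does Hamiltonian Monte Carlo with full momentum refreshment and a bounded number of leapfrog steps.

### 5.1. The cost of the secant linearization

Let $\kappa(x)$ be the least $\kappa\ge16$ such that $\kappa^{-1}|\cdot|\le N_x\le\kappa|\cdot|$.

**Lemma 5.2.** *There is a randomized procedure which uses at most $C(k\log\log\kappa(x)+k^C)$ evaluations of $H$ and $\nabla H$ and returns a positive definite matrix $\tilde G$. With probability at least $3/4$,*

$$\tilde G\le G(x)\le(1+1/k)\tilde G.$$

*The procedure needs to know neither $x$ nor $\kappa(x)$.*

**Proof.** Write $N=N_x$ and $D(v)=H(x+v)+H(x-v)-2H(x)+2L|v|^2$.

*A rough approximation.* For $i=1,\ldots,k$, choose a unit vector $e_i$ orthogonal to the vectors $g_1,\ldots,g_{i-1}$ found so far. Find the least integer $j$ with $D(2^je_i)\ge1$ by doubling and bisection on $j$. This takes $O(\log\log\kappa(x))$ evaluations. Put

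$$p_i=2^je_i,\qquad g_i=\nabla D(p_i)/\langle\nabla D(p_i),p_i\rangle .$$

Then $N(p_i)\le2$, and convexity of $D$ gives $|\langle g_i,v\rangle|\le N(v)$ for all $v$.

The matrix $(\langle g_i,p_j\rangle)$ is triangular, with unit diagonal and entries bounded by 2. If $v=\sum c_ip_i$, induction gives $|c_i|\le3^{i-1}\max_j|\langle g_j,v\rangle|$. Hence

$$\max_j|\langle g_j,v\rangle|\le N(v)\le3^k\max_j|\langle g_j,v\rangle| .$$

Any value of $N$ can now be found to relative accuracy $\theta$ with $O(k+\log(1/\theta))$ evaluations. We also obtain a matrix $S_0$ with $3^{-k}k^{-1/2}|v|\le N(S_0v)\le|v|$. Consequently $F(S_0)-\min F\le Ck^2$.

*Refinement.* Suppose that $F(S)\le F(S_0)$. The inequality $F(S/2)\ge\min F$ gives $\Psi(S)\le Ck^2$. Let $T$ be symmetric with $\|T\|_F\le1/2$. For $0\le u\le1$, the density $\rho_u$ of $(I+uT)Z$ satisfies

$$|\partial_u^2\rho_u(z)|\le C\|T\|_F^2(k+|z|^2)^2\rho_u(z),$$

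and $\Psi(S(I+uT))\le4\Psi(S)$. Taylor's formula, the Cauchy–Schwarz inequality and (A.2) yield

$$F(S(I+T))\le F(S)+\langle M(S),T\rangle+Ck^4\|T\|_F^2 . \tag{13}$$

Put $\varepsilon=1/(20k)$ and start from $S_0$. At each iteration, estimate (5) by a sample mean $\hat M$, and suppose for now that $\|\hat M-M(S)\|_F\le\varepsilon/4$. If $\|\hat M\|_F\le\varepsilon/2$, return $\tilde G=(1-3\varepsilon)(SS^{\mathrm T})^{-1}$. This has the required accuracy by Lemma 3.2(b). Otherwise replace $S$ by $S(I+T)$, where $T=-c\varepsilon k^{-4}\hat M/\|\hat M\|_F$. By (13) this decreases $F$ by at least $ck^{-6}$. So $Ck^8$ iterations suffice, and we stop after that number in any case.

The summands of $\hat M$ have second moment at most $Ck^6$ in Frobenius norm. Take $Ck^{16}$ samples and $\theta=ck^{-12}$. By the inequalities of Chebyshev and Markov, all the estimates are then accurate with probability at least $3/4$. □

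The *randomized algorithm* draws a seed at each step. It then performs a Metropolis–Hastings step with $\tilde G$ in place of $G$ in (4), using the same seed at the current point and at the proposed point.

**Theorem 5.3.** *Under* (2)*, the randomized algorithm is $\pi$-reversible, satisfies the lower bound in* (11)*, and is geometrically ergodic if $\lambda>0$. With $L=0$, $h=1$ and $\gamma=\gamma_0k^5$ it is an exact sampler such that, for every $H\in\mathcal C$,*

$$\operatorname{Gap}(P_H)\ge ck^{-6},\qquad\limsup_{|x|\to\infty}\frac{\operatorname{cost}_H(x)}{\log\log|x|}\le Ck .$$

**Proof.** The kernel is a mixture of reversible kernels. For each pair $x,y$, Lemma 5.2 succeeds at both points with probability at least $1/2$. By Lemma 4.3, the density of accepted moves is therefore at least $e^{-2}/2$ times that of the centred kernel used in the proof of Theorem 4.4. This gives the lower bound and, by Theorem A.1, geometric ergodicity.

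For $H\in\mathcal C$ the function $\kappa$ has at most polynomial growth. When $h=1$, the proposed increment has mean length at most $C\sqrt k$. The bound on the cost now follows from Lemma 5.2. □

In particular, suppose that $I\le\nabla^2H\le\kappa I$ and that the initial density is at most $K\pi$. The lazy version of the chain then reaches total variation distance $\varepsilon$ after

$$Ck^C\log\log(16+\kappa)\,\log(2K/\varepsilon)$$

evaluations. Without such a warm start, order $\log\kappa$ evaluations are necessary already for $k=2$, even when the mode is known (Chewi *et al.* 2023).

### 5.2. A barrier for explicit samplers

We will place a thin wedge far out in the tails, and conceal both its direction and its width. Hiding a direction behind nested walls is an idea of Chewi *et al.* (2023), and the search over scales appears in Chewi *et al.* (2022). The additional difficulty here is that the sampler starts inside the wedge.

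Let $\mathcal C_0\subset\mathcal C$ consist of the planar potentials $|z|^2/2+\psi(z)$, where $\psi$ is smooth and convex with bounded first and second derivatives.

**Lemma 5.4.** *Fix an exact sampler on $\mathbb R^2$ and a potential $H^-\in\mathcal C_0$. For an integer $m$, put $R=m^{3m}$ and $n=\lfloor\frac12\log m\rfloor$. If $m$ is large enough, there are $H^+\in\mathcal C_0$ and a set $E\subset\{R<|z|<3R^3\}$ of positive measure with the following properties.*

(a) *$H^+=H^-$ on $\{|z|\le R\}$, and $\|\nabla^2H^+\|\le R^{17}$ everywhere.*

(b) *Run the sampler for $H^+$ from $\pi(\cdot\,|E)$, where $\pi\propto e^{-H^+}$. The probability that it leaves $E$ in one step using at most $n$ evaluations is at most $C3^n/m$.*

**Proof.** *The walls.* Put $\eta=1/m$ and $r_j=\eta^{3j}$, so that $r_m=1/R$. Let $a_i,b_i$, $1\le i\le m+1$, be independent and uniform on $[-1,1]$. In coordinates $\zeta=(s,u)$, define

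$$\ell_j(s)=\sum_{i\le j}r_{i-1}(a_i+\eta b_is),\qquad w_0=1-s,\qquad w_j=|u-\ell_j(s)|-r_j(1+4\eta s)\quad(j\ge1).$$

For $s\ge1/2$ we have $|\ell_{j+1}-\ell_j|\le r_j(1+\eta s)$, and hence

$$2\eta r_js\le w_i-w_j\le6r_js\qquad(i>j\ge1). \tag{14}$$

Let $\chi$ be a fixed smooth, even probability density on the unit disc, rescaled to radius $\rho=R^{-2}$. For $0\le j\le m$, put

$$W_j=R^4\max\{0,w_0,2^{-1}w_1,\ldots,2^{-j}w_j\},\qquad\Phi_j=W_j*\chi-s,$$

$$V_j=\tfrac12R^7+\tfrac12R^{-8}|\zeta|^2+\Phi_j .$$

These functions are convex, and $\Phi_j\ge W_j-s\ge R^3\max\{0,w_0,w_j\}-s$.

Let $J$ be uniform on $\{1,\ldots,m\}$ and independent of everything else. Put

$$T=\{s\ge1/2,\ |u-\ell_J(s)|\le4r_Js\},\qquad E=T\cap\{s\le2\},\qquad O=T\setminus E .$$

Outside $T$ we have $\max\{w_0,w_J\}\ge cr_J(1+|\zeta|)$. For $s\ge1/2$ this follows from $w_J\ge|u-\ell_J(s)|/4\ge r_Js$. For $s<1/2$ it follows from $w_0\ge(1+|s|)/3$ and $w_J\ge|u|-C(1+|s|)$. Consequently

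$$\Phi_J\ge R(1+|\zeta|)\quad\text{outside }T. \tag{15}$$

*The potential.* Identify $\zeta$ with $z=z_*+R^{-4}\zeta$, where $z_*=-R^{-4}(R^7,\ell_J(R^7))$. Then $R^3\le|z_*|\le2R^3$, so $E$ lies in the stated annulus. The origin $z=0$ lies on the axis of $T$.

On $\{|z|\le R\}$ we have $s\ge R^7-R^5$ and $|u-\ell_J(s)|\le2R^5$. All of $w_0,\ldots,w_J$ are then below $-1$, so $\Phi_J=-s$ and $V_J<H^--1$.

On the other hand, for large $m$,

$$H^-\le\tfrac12R^{-8}|\zeta|^2+3R^6+|\zeta|\quad\text{everywhere}.$$

By (15), $\Phi_J\ge|\zeta|-C$ outside $O$. Hence $V_J>H^-+1$ outside $O$.

Take a smooth convex function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge1$, and form the smoothed maximum

$$H^+=\tfrac12\big(H^-+V_J+\vartheta(H^--V_J)\big).$$

This operation is convex and non-decreasing in its two arguments, and it commutes with adding $|z|^2/2$ to both. So $H^+\in\mathcal C_0$. As a function of $z$, $V_J-|z|^2/2$ has gradient $O(R^8)$ and Hessian $O(R^{14})$, and (a) follows. Moreover, $H^+=V_J$ near every point outside $O$.

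*The starting point.* Let $s_0$ have density proportional to $e^s$ on $[1,2]$, and put $u_0=\ell_{m+1}(s_0)$. The point $\zeta_0=(s_0,u_0)$ is independent of $J$. We claim that, given $J$ and $(a_i,b_i)_{i\le J}$, its law is within total variation distance $C\eta$ of $\pi(\cdot\,|E)$.

Indeed, $\Phi_J=-s$ on $\{1+\rho\le s\le2,\ |u-\ell_J(s)|\le r_J\}$. By the lower bound on $\Phi_J$, the integral of $e^{-\Phi_J}$ over the rest of $E$ is at most $C\eta r_J$. The quadratic term of $V_J$ is $O(R^{-8})$ on $E$. Finally,

$$u_0-\ell_J(s_0)=r_J(a_{J+1}+\epsilon),$$

where $|\epsilon|\le3\eta$ and $\epsilon$ does not involve $a_{J+1}$. This proves the claim. We may therefore start from $\zeta_0$, at a cost of $C\eta$ in probability.

*The width is hidden.* We claim that, at any fixed $\zeta$, the germ of $V_j$ changes at most twice as $j$ runs from $0$ to $m$. It suffices to consider $W_j$ on the disc $B$ of radius $2\rho$ about $\zeta$.

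If $s\le2/3$, then on $B$ we have $w_0>0$ and $|w_i-w_1|\le w_0$ for $i\ge1$. Hence $W_j=W_1$ on $B$ for all $j\ge1$.

If $s>2/3$, let $j\ge1$ be the first index for which $w_j$ is positive somewhere on $B$. If there is none, nothing changes. The walls $w_1,\ldots,w_{j-1}$ do not contribute on $B$. Since $w_j$ is 2-Lipschitz, (14) gives

$$w_{j+1}\ge2\eta r_js-8\rho\ge\eta r_js\quad\text{on }B.$$

For $i>j+1$ it follows that $w_i\le w_{j+1}+6r_{j+1}s\le2w_{j+1}$, so these walls do not contribute either. Changes can thus occur only at $j$ and $j+1$, as claimed.

Let $\mathcal R_j$ be the run of the sampler for $V_j$ from $\zeta_0$, with a common seed, abandoned if it asks for more than $n$ evaluations. The sampler is not told its position, so the family $(\mathcal R_j)$ does not depend on $z_*$ or on $J$. By induction on the number of evaluations, $\{0,\ldots,m\}$ splits into at most $3^n$ intervals on each of which $\mathcal R_j$ is constant. Hence

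$$\mathbb P(\mathcal R_J\ne\mathcal R_{J-1})\le3^n/m. \tag{16}$$

*The direction is hidden.* The event $s_0>2-\eta$ has probability at most $C\eta$, and we discard it. Condition on $J$, on $s_0$, on the seed and on $(a_i,b_i)_{i\ne J}$. The pair $(u_0,b_J)$ then has density at most $1/(4r_{J-1})$, and $u_0$ lies in an interval of length $3r_{J-1}$.

The run $\mathcal R_{J-1}$ produces at most $n+1$ points, counting its output, and each of them is a function of $u_0$ alone. Suppose that such a point $(s,u)$ lies in $O$. Then $s-s_0\ge\eta s/2$, and the slope $\ell_J'$ satisfies

$$\Big|\ell_J'-\frac{u-u_0}{s-s_0}\Big|\le\frac{4r_Js+2r_J}{s-s_0}\le\frac{10r_J}\eta .$$

Since $\ell_J'=\ell_{J-1}'+\eta r_{J-1}b_J$, this confines $b_J$ to an interval of length $20\eta$ determined by $u_0$. Thus

$$\mathbb P(\mathcal R_{J-1}\text{ produces a point of }O)\le15(n+1)\eta+C\eta. \tag{17}$$

*Conclusion.* Outside the events in (16) and (17), the run for $H^+$ coincides with $\mathcal R_{J-1}$ and produces no point of $O$. So there is a realization of $H^+$ for which the probability of moving from $\pi(\cdot\,|E)$ into $O$ with at most $n$ evaluations is at most $C3^n/m$.

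The only other way to leave $E$ is to leave $T$. By invariance of $\pi$ and (15), this has probability at most $\pi(T^c)/\pi(E)\le CRe^{-R}$. This proves (b). □

**Theorem 5.5.** *Let $k\ge2$. For every exact sampler there is a potential $H\in\mathcal C$ such that*

$$\operatorname{Gap}(P_H)\le2\limsup_{|x|\to\infty}\frac{\operatorname{cost}_H(x)}{\log\log|x|}.$$

*In particular, no explicit exact sampler is geometrically ergodic for all $H\in\mathcal C$.*

**Proof.** First let $k=2$. Starting from $H_0=|z|^2/2$, apply Lemma 5.4 repeatedly. This gives potentials $H_i$ and sets $E_i$, with parameters $m_i,R_i,n_i$. Choose $m_{i+1}$ so large that $R_{i+1}>3R_i^3$, and so that, with probability at least $1-1/i$, the first $n_i$ evaluations in the experiment of Lemma 5.4(b) for $H_i$ lie in $\{|z|<R_{i+1}\}$.

The limit $H=\lim H_i$ agrees with $H_i$ on that disc. It is therefore smooth, with $\nabla^2H\ge I$ and $\|\nabla^2H(z)\|\le1+|z|^{17}$. Hence $H\in\mathcal C$.

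Since $3^{n_i}/m_i\to0$, Markov's inequality gives

$$\int P_H(x,E_i^c)\,\pi(\mathrm dx\,|E_i)\le o(1)+\frac1{n_i}\sup_{x\in E_i}\operatorname{cost}_H(x).$$

The left-hand side is at least $(1-\pi(E_i))\operatorname{Gap}(P_H)$. Also $\pi(E_i)\to0$, and $2n_i\sim\log\log|x|$ uniformly on $E_i$. The inequality follows.

For $k>2$, use the potentials $H(z)+|z'|^2/2$ and the sets $E_i\times\mathbb R^{k-2}$. Including a standard normal $z'$ in the seed turns the sampler into an exact planar sampler, to which the construction applies. The event $|z'|>R_i$ has vanishing probability, and the last step is unchanged.

The final assertion follows from Theorem A.1. □

## 6. Concluding remarks

For potentials with Hessian bounded below, one Gaussian discretization transmits geometric ergodicity from the diffusion to the Metropolis–Hastings algorithm. Its drift is only a truncated, preconditioned Euler drift. The essential ingredient is the variance, which is matched to the potential at the scale on which proposals are accepted or rejected.

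Both restrictions in Theorem 5.5 matter. On the line, the random walk Metropolis algorithm is geometrically ergodic throughout $\mathcal C$ (Mengersen and Tweedie 1996). Without translation equivariance, the independence proposal $\mathcal N(0,2I)$ is uniformly ergodic for each $H\in\mathcal C$, although its rate is not uniform over the class. The theorem also says nothing about algorithms that keep auxiliary information between steps.

We do not expect the power $k^6$ to be optimal, and the procedure of Lemma 5.2 is not meant for practical use. Potentials with Hessian unbounded below, such as Example 4.11 of Hansen (2003), lie outside Theorem 4.4.

## Appendix: Markov chain theory and functional inequalities

A kernel $P$ with invariant probability measure $\pi$ is *geometrically ergodic* if

$$\|P^n(x,\cdot)-\pi\|_{tv}\le K(x)\rho^n$$

for some $\rho<1$ and some $K$ that is finite $\pi$-almost everywhere. For reversible $P$, put

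$$\mathcal E(f)=\frac12\iint(f(x)-f(y))^2P(x,\mathrm dy)\pi(\mathrm dx),\qquad\operatorname{Gap}(P)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}. \tag{A.1}$$

An irreducible reversible kernel is geometrically ergodic if and only if its norm on the mean-zero functions in $L^2(\pi)$ is less than 1 (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). For the time-one kernel of (1), this norm is $e^{-\lambda}$. We use the following consequence.

**Theorem A.1.** *A geometrically ergodic reversible kernel has positive gap. The converse holds if $\pi$ has a continuous positive density and $P(x,\mathrm dy)\ge p(x,y)\mathrm dy$ for a continuous positive function $p$.*

**Proof.** We need only keep the spectrum away from $-1$. Let $B$ be the unit ball. The quantity

$$\langle f,(I+P)f\rangle=\frac12\iint(f(x)+f(y))^2P(x,\mathrm dy)\pi(\mathrm dx)$$

dominates both $\operatorname{Gap}(P)\operatorname{Var}_\pi|f|$ and a positive multiple of $\int_Bf^2\,\mathrm d\pi$. Together these control $\int f^2\,\mathrm d\pi$. □

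**Theorem A.2** (Lawler and Sokal 1988). *If $P$ is $\mu$-reversible and $\int_SP(x,S^c)\mu(\mathrm dx)\ge\phi\,\mu(S)\mu(S^c)$ for all $S$, then $\operatorname{Gap}(P)\ge\phi^2/8$.*

**Theorem A.3** (Kannan *et al.* 1995, Section 2). *Let $f_1,\ldots,f_4$ be non-negative integrable functions on $\mathbb R^k$, with $f_1,f_2$ upper semicontinuous and $f_3,f_4$ lower semicontinuous. Suppose that $\int f_1\int f_2\le\int f_3\int f_4$ on every segment, with every weight $\ell^{k-1}$ where $\ell\ge0$ is affine. Then the same inequality holds for Lebesgue measure on $\mathbb R^k$.*

**Theorem A.4** (Chen *et al.* 2022). *If $\lambda>0$, $X\sim\pi$ and $Y=X+\sqrt t\,Z$ with $Z$ independent of $X$, then*

$$\operatorname{Var}\mathbb E[f(X)\,|\,Y]\le\frac{\operatorname{Var}_\pi f}{1+\lambda t}\qquad(f\in L^2(\pi)).$$

This is an equivalent form of their $\chi^2$-contraction for the proximal sampler.

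For every seminorm $N$ (Ledoux and Talagrand 1991, Chapter 3),

$$(\mathbb E\,N(Z)^8)^{1/8}\le C\,(\mathbb E\,N(Z)^2)^{1/2}. \tag{A.2}$$

Finally, if $\mu\propto e^{-V}$ and $\nabla^2V\ge aI$ with $a>0$, then (Brascamp and Lieb 1976)

$$\operatorname{Var}_\mu f\le a^{-1}\int|\nabla f|^2\,\mathrm d\mu. \tag{A.3}$$

## References

*A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* Preprint, arXiv:2612.42881.

Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2024) Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, **34**, 4022–4071.

Atchadé, Y.F. (2006) An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift. *Methodol. Comput. Appl. Probab.*, **8**, 235–254.

Bou-Rabee, N. and Hairer, M. (2013) Nonasymptotic mixing of the MALA algorithm. *IMA J. Numer. Anal.*, **33**, 80–110.

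Brascamp, H.J. and Lieb, E.H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022) Improved analysis for a proximal algorithm for sampling. In *Proc. Conference on Learning Theory*.

Chen, Y. and Eldan, R. (2022) Localization schemes: a framework for proving mixing bounds for Markov chains. In *Proc. IEEE Symposium on Foundations of Computer Science*.

Chewi, S., Gerber, P., Lu, C., Le Gouic, T. and Rigollet, P. (2022) The query complexity of sampling from strongly log-concave distributions in one dimension. In *Proc. Conference on Learning Theory*. arXiv:2105.14163.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023) Query lower bounds for log-concave sampling. arXiv:2304.02599.

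Dobson, P., Harrison, A., Klatzer, T., Roberts, G.O., Sanz-Serna, J.M. and Zygalakis, K.C. (2026) Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method. arXiv:2611.40727.

Durmus, A. and Moulines, É. (2022) On the geometric convergence for MALA under verifiable conditions. arXiv:2201.01951.

Figiel, T. and Tomczak-Jaegermann, N. (1979) Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, **33**, 155–171.

Gustafson, A. and Narayanan, H. (2018) John's walk. arXiv:1803.02032.

Hansen, N.R. (2003) Geometric ergodicity of discrete-time approximations to multivariate diffusions. *Bernoulli*, **9**, 725–743.

Jarner, S.F. and Hansen, E. (2000) Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.*, **85**, 341–361.

Kannan, R., Lovász, L. and Simonovits, M. (1995) Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, **13**, 541–559.

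Kook, Y. and Vempala, S.S. (2024) Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. In *Proc. Conference on Learning Theory*.

Laddha, A., Lee, Y.T. and Vempala, S.S. (2020) Strong self-concordance and sampling. In *Proc. ACM Symposium on Theory of Computing*.

Lawler, G.F. and Sokal, A.D. (1988) Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.*, **309**, 557–580.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Berlin: Springer-Verlag.

Lee, Y.T., Shen, R. and Tian, K. (2021) Structured logconcave sampling with a restricted Gaussian oracle. In *Proc. Conference on Learning Theory*.

Lovász, L. and Simonovits, M. (1993) Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, **4**, 359–412.

Mengersen, K.L. and Tweedie, R.L. (1996) Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, **24**, 101–121.

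Power, S. (2026) Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.

Roberts, G.O. and Rosenthal, J.S. (1997) Geometric ergodicity and hybrid Markov chains. *Electron. Comm. Probab.*, **2**, 13–25.

Roberts, G.O. and Tweedie, R.L. (1996) Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, **2**, 341–363.

Roberts, G.O. and Tweedie, R.L. (2001) Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.*, **38A**, 37–41.

Stramer, O. and Tweedie, R.L. (1999) Langevin-type models II: Self-targeting candidates for MCMC algorithms. *Methodol. Comput. Appl. Probab.*, **1**, 307–328.
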